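# Optimal Offline Evaluation of Ranking Policies with Click Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking policies are usually evaluated on logged clicks before they reach users. Click models make this feasible, because they let an estimator weight individual items instead of whole lists. The best accuracy that a click model permits has remained unknown. We determine it for every logging policy and every target policy, in a family of models that includes the item-position, document-based, and prefix models, and stochastic combinatorial semi-bandits. The optimal weights solve a network flow problem, which spreads the items of the target policy as evenly as possible over the logged lists. We prove that these weights attain the minimax sample complexity with leading constant one, uniformly over all instances, and the minimax mean squared error within a factor of two at every sample size. In contrast, on lists of length $K$, every estimator based on item-position counts can need $\Omega(K)$ times more data. We also solve the position-based model up to a universal constant.

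## 1 Introduction

A ranking system shows a list of $K$ items and records which of them are clicked. *Offline evaluation* uses records collected by a logging policy $\pi$ to predict the number of clicks that another policy $h$ would receive. Importance sampling on whole lists can need exponentially many records. Li et al. [18] avoided this by assuming a *click model* and weighting each click by a ratio of marginal probabilities. Their item-position (IP) estimator has become a standard method.

Li et al. wanted statistically efficient estimators, and they proved that theirs lose less to clipping than the list estimator does. This leaves open how much data a click model requires, and which estimator needs the least. Later optimality results for rankings treat one position at a time [13, 16]. Minimax results for bandits treat one reward per round [17, 20, 26]. Neither kind settles the question, because the $K$ clicks on a list come from the same user and can be arbitrarily dependent.

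We show that the problem is governed by a single weight $\rho$ per list. This weight is neither the list importance weight nor the sum of the item-level weights. It is the load of the list in an optimal flow.

We make four contributions.

1. We construct the flow weights. Their loads are smaller in convex order than those of both the list and IP estimators. They can be approximated in polynomial time from a sampler for $\pi$.

2. We find the minimax sample complexity of every instance. When the log covers all parameters on which the value of $h$ depends, accuracy $\varepsilon\le K/4$ with confidence $1-\delta$ takes
$$(1+o(1))\,\frac{\ln(1/\delta)}{I(\varepsilon)}\ \text{ records},\qquad I(\varepsilon)=-\ln\min_{c>0}\Big\{\mathbb E\sqrt{1+c^2\rho^2}-2c\varepsilon\Big\}.$$
The $o(1)$ term vanishes as $\delta\to0$, uniformly in everything else. Incomplete coverage adds one term to the formula.

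3. We prove that estimators based on item-position counts, including all structured estimators of [18], can lose a factor of order $K$.

4. We extend the results to optimal logging, policy optimization, comparisons of two policies, and hidden position bias.

We write $(z)_+=\max\{z,0\}$ and $\operatorname{arsinh} z=\ln(z+\sqrt{1+z^2})$. The standard normal distribution function is $\Phi$. A maximum over the empty set is zero.

## 2 Setting

In each of $n$ independent rounds, a context $x$ is drawn from a distribution $P$ on a finite set. No constant below depends on the size of this set. The logging policy draws a list $A=(a_1,\dots,a_K)\sim\pi(\cdot\mid x)$ of distinct items from $\{1,\dots,L\}$, and we observe a click indicator at each position.

A *click model* gives distinct labels to the $K$ positions of each list. It asserts that the probability of a click depends only on the context and the label.

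| Click model | Label of position $k$ in list $A$ |
|---|---|
| No structure | $(A,k)$ |
| Prefix [15, 21] | $(a_1,\dots,a_k)$ |
| Item-position [18] | $(a_k,k)$ |
| Document-based [18] | $a_k$ |
| Rank-based [18] | $k$ |

A *cell* is a pair of a context and a label, and $\mathcal E$ is the set of cells. A *view* is a pair $\omega=(x,A)$. It has probability $q(\omega)=P(x)\pi(A\mid x)$ and displays a set $O(\omega)$ of $K$ cells.

An *environment* specifies, for each view, a law of the clicks $y\in\{0,1\}^{O(\omega)}$ such that $\mathbb E[y(e)\mid\omega]=\mu(e)$ depends only on the cell $e$. The *demand* $d(e)$ is the probability that the target policy $h$ displays $e$. The value of $h$ and its total demand are
$$V=\sum_{e\in\mathcal E}d(e)\mu(e),\qquad D=\sum_{e\in\mathcal E}d(e).$$
So far $D=K$. We allow an *instance* to be any finite triple $(q,O,d)$ with $d\ge0$ and $D>0$. This includes combinatorial semi-bandits and is needed in Section 5.

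An environment is *coherent* if $y$ is the restriction to $O(\omega)$ of a random vector $w\in\{0,1\}^{\mathcal E}$ that is independent of $\omega$. With item-position labels, this is exactly the model of [18]. Our upper bounds hold for all environments, and our lower bounds use only coherent ones. So the results hold for either class and for any class between them.

We study the minimax error probability and the minimax mean squared error,
$$\delta_n(\varepsilon)=\inf_{\hat V}\sup\ \mathbb P(|\hat V-V|\ge\varepsilon),\qquad R_n=\inf_{\hat V}\sup\ \mathbb E(\hat V-V)^2 .$$
The supremum is over environments. The infimum is over all estimators, possibly randomized, that know the instance. The *sample complexity* $n^*(\varepsilon,\delta)$ is the least $n$ such that $\delta_n(\varepsilon)\le\delta$.

## 3 Estimators

In this section, we describe a family of weighting schemes that contains the list and IP estimators, and then select its best member. Only views with $q(\omega)>0$ are considered.

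### 3.1 Allocations

A cell is *visible* if some view displays it. Let $b$ be the total demand of the invisible cells. An *allocation* is a function $g(\omega,e)\ge0$ that vanishes unless $e\in O(\omega)$ and satisfies
$$\mathbb E_{\omega\sim q}[g(\omega,e)]=d(e)\quad\text{for all visible } e .$$
The *load* of a view is $\rho_g(\omega)=\sum_e g(\omega,e)$. Every allocation has mean load $D-b$.

The list estimator uses the allocation $h(A\mid x)/\pi(A\mid x)$, provided that $\pi$ supports $h$. The IP estimator uses $d(e)/\mathbb P(e\in O(\omega))$. This spreads the demand of a cell evenly over its occurrences, whatever else the list displays.

### 3.2 Flow Weights

A *flow allocation* is an allocation that minimizes $\mathbb E\rho_g^2$. From now on, $g$ is a flow allocation and $\rho=\rho_g$. The load $\rho$ is unique by strict convexity. The *level* of a visible cell is
$$r(e)=\min\{\rho(\omega):e\in O(\omega)\}.$$
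The next two claims are classical in load balancing [9, 11, 22]. We include their short proofs.

**Lemma 3.1.** *For any view $\omega$, visible cell $e$, and function $f$:*

1. *If $g(\omega,e)>0$, then $\rho(\omega)=r(e)$.*
2. *$\rho(\omega)=\max_{e\in O(\omega)}r(e)$.*
3. *$\sum_{e\text{ visible}}d(e)f(r(e))=\mathbb E[\rho f(\rho)]$.*

*Proof.* Suppose that $g(\omega,e)>0$, $e\in O(\omega')$, and $\rho(\omega')<\rho(\omega)$. Decrease $g(\omega,e)$ by $\eta/q(\omega)$ and increase $g(\omega',e)$ by $\eta/q(\omega')$. For small $\eta>0$ this is an allocation, and $\mathbb E\rho^2$ changes by $2\eta(\rho(\omega')-\rho(\omega))+O(\eta^2)<0$. This contradiction proves (1).

By definition, $r(e)\le\rho(\omega)$ on $O(\omega)$. If $\rho(\omega)>0$, then (1) gives equality for some $e$. This proves (2). For (3), substitute $d(e)=\mathbb E[g(\omega,e)]$ and apply (1). ∎

Thus the levels are priorities. On each logged list, only the cells of highest priority receive any weight.

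**Proposition 3.2.** *For any allocation $g'$ with load $\rho'$ and any convex $\psi:\mathbb R\to\mathbb R$, we have $\mathbb E\psi(\rho)\le\mathbb E\psi(\rho')$.*

*Proof.* Let $f$ be a nondecreasing subgradient of $\psi$. By Lemma 3.1,
$$\mathbb E[\rho' f(\rho)]\ge\mathbb E\sum_{e\in O(\omega)} g'(\omega,e)f(r(e))=\sum_{e\text{ visible}}d(e)f(r(e))=\mathbb E[\rho f(\rho)].$$
Hence $\mathbb E[\psi(\rho')-\psi(\rho)]\ge\mathbb E[f(\rho)(\rho'-\rho)]\ge0$. ∎

The largest load is a coverage coefficient of Hall type,
$$\max_\omega\rho(\omega)=\max_{S}\frac{\sum_{e\in S}d(e)}{\mathbb P(O(\omega)\cap S\ne\emptyset)},$$
where $S$ ranges over nonempty sets of visible cells. Indeed, the demand of $S$ is carried by the views that meet $S$, and Lemma 3.1 gives equality for the set of cells of the highest level.

### 3.3 Flow Estimators

For a record $(\omega,y)$, let
$$Z=\sum_{e\in O(\omega)}g(\omega,e)\,(2y(e)-1),$$
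and let $\theta=2V-D=\sum_e d(e)(2\mu(e)-1)$. In every environment,
$$|Z|\le\rho(\omega),\qquad|\mathbb EZ-\theta|\le b.\tag{1}$$
So $Z$ behaves like one bounded reward multiplied by an importance weight $\rho$. We define a *clipped* and a *smoothed* flow estimator,
$$\hat V_M=\frac D2+\frac1{2n}\sum_{t=1}^nZ_t\min\Big\{1,\frac M{\rho(\omega_t)}\Big\},\qquad \hat V_{c,\beta}=\frac D2+\frac{\beta}{2cn}\sum_{t=1}^n\operatorname{arsinh}(cZ_t),$$
for constants $M,c,\beta>0$. The smoothing is of the type introduced by Catoni [5], and $1/c$ plays the role of $M$.

### 3.4 Computation

Different contexts share no cells. Therefore the flow allocation can be computed separately in each observed context, by a convex quadratic program that does not involve $P$. The context distribution affects only the choice of the scalars $M$, $c$, and $\beta$.

The program is large when $\pi(\cdot\mid x)$ has exponential support. In that case we use *pooling*. For each record, we draw $m-1$ fresh lists from $\pi(\cdot\mid x)$. We let $\hat\pi$ be the empirical distribution of these lists together with the logged one. We compute a flow allocation for $\hat\pi$, by a rule that depends only on $(x,\hat\pi)$, and apply its weights to the logged clicks. This program has at most $mK$ variables and uses no logging propensities.

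## 4 Analysis

Sections 4.1 and 4.2 show that the flow estimators are optimal. Section 4.3 shows that item-level estimators are not. Section 4.4 treats pooling and the choice of the logging policy, and Section 4.5 treats policy optimization. The theorems are proved in Section 4.6.

### 4.1 Sample Complexity

For $0<\varepsilon<D/2$, let
$$F(c)=\mathbb E\sqrt{1+c^2\rho^2}+cb,\qquad J=\inf_{c>0}\{F(c)-2c\varepsilon\},\qquad I=-\ln J .$$
Lemma 4.8 shows that $\sqrt{1-4\varepsilon^2/D^2}\le J\le1$. It also shows that $I>0$ exactly when $2\varepsilon>b$, and that the infimum is then attained.

**Theorem 4.1.** *For every instance, every $n$, and every $0<\varepsilon<D/2$,*
$$\frac12\exp\Big(-nI-\sqrt{2n(e^I-1)}\Big)\ \le\ \delta_n(\varepsilon)\ \le\ 2\exp(-nI).\tag{2}$$
*If $2\varepsilon>b$, the upper bound is achieved by $\hat V_{c,\beta}$ with the minimizing $c$ and $\beta=J$.*

**Corollary 4.2.** *Let $b/2<\varepsilon\le D/4$, $\delta\le1/4$, and $\ell=\ln\frac1{2\delta}$. Then*
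$$\frac{\max\{\ell-1.5\sqrt\ell,\ \ell/6\}}{I}\ \le\ n^*(\varepsilon,\delta)\ \le\ \Big\lceil\frac{\ln(2/\delta)}{I}\Big\rceil .$$

*Proof.* The upper bound is immediate. Since $e^I\le2/\sqrt3$, we have $e^I-1\le1.08\,I$. So $\delta_n(\varepsilon)\le\delta$ implies $nI+1.5\sqrt{nI}\ge\ell$. This fails if $nI<\ell-1.5\sqrt\ell$. It also fails if $nI<\ell/6$, because $\ell\ge\ln2$. ∎

The ratio of the two bounds is $1+O(\ell^{-1/2})$. The hidden constant does not depend on the policies, the click model, $K$, $L$, or $\varepsilon$.

### 4.2 Mean Squared Error

Let $B(M)=b+\mathbb E(\rho-M)_+$ and $\sigma(M)^2=\mathbb E\min\{\rho,M\}^2$, and define
$$\Psi_n=\frac14\inf_{M>0}\Big\{B(M)^2+\frac{\sigma(M)^2}{n}\Big\}.$$

**Theorem 4.3.** *The mean squared error of $\hat V_M$ is at most $(B(M)^2+\sigma(M)^2/n)/4$. For every instance and every $n$,*
$$\Psi_n/2\le R_n\le\Psi_n .$$
*If $b=0$, then $nR_n\to\mathbb E\rho^2/4$ as $n\to\infty$. The finite-sample claims also hold when the views $\omega_1,\dots,\omega_n$ are fixed in advance and $q$ is their empirical distribution.*

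The last claim applies when $\pi$ is unknown. The flow estimator built from logged frequencies is within a factor of two of minimax, conditionally on the logged views.

### 4.3 Item-Level Estimators Lose a Factor of $K$

An estimator is *count-based* if it sees the log only through the number of impressions and clicks of each item-position pair. All structured estimators in [18] are count-based, for any clipping constant. So are their self-normalized versions, and their doubly robust versions with a click model fitted to these counts.

Consider the item-position model with one context, $K\ge2$, and $L=2K$. The target policy always shows $A^0=(1,\dots,K)$. For $j=1,\dots,K$, list $A^j$ has item $j$ at position $j$ and item $K+k$ at every other position $k$. The logging policy is uniform on $A^0,\dots,A^K$.

**Theorem 4.4.** *In this instance, fix $z>0$ and let $\varepsilon=zK/\sqrt n$ with $n>4z^2$. The smoothed flow estimator errs by $\varepsilon$ or more with probability at most $2e^{-2z^2}$. For any sequence of count-based estimators, the worst-case probability of such an error is at least*
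$$\Phi\big(-4z/\sqrt{K+1}\big)-o(1)\qquad\text{as } n\to\infty .$$
*The same lower bound holds for estimators that use only the clicks on $A^0$, such as the list estimator.*

Since $n=z^2K^2/\varepsilon^2$, the flow estimator reaches a fixed confidence with $O(K^2/\varepsilon^2)$ records, while the others need $\Omega(K^3/\varepsilon^2)$.

A factor of $K$ is the largest possible gap in the second moment of the IP load $\rho_{\rm IP}$. With $q_e=\mathbb P(e\in O(\omega))$, two applications of Cauchy–Schwarz give
$$\mathbb E\rho_{\rm IP}^2\le K\sum_{e\text{ visible}}\frac{d(e)^2}{q_e}\le K\sum_e\mathbb E\,g(\omega,e)^2\le K\,\mathbb E\rho^2 .$$

### 4.4 Pooling and Optimal Logging

A pool of polynomial size preserves the leading constant. Let $N$ be the number of cells per context, so that $N=KL$ in the item-position model.

**Theorem 4.5.** *Let $b/2<\varepsilon\le D/4$ and $m\ge2Nn^2$. Take $c$ as in Theorem 4.1 and $\beta=J+1/(2n)$. Then $\hat V_{c,\beta}$ with pooled weights errs by $\varepsilon$ or more with probability at most $4e^{-nI}$.*

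Now suppose that the view distribution may be chosen from a compact convex set $\mathcal Q$. For example, $\mathcal Q$ may require that 95% of users see the production ranking. Write $J(q)$ and $I(q)$ for the quantities of Section 4.1.

**Theorem 4.6.** *The function $J(q)$ is convex. The bounds (2), with $I=\max_{q\in\mathcal Q}I(q)$, hold for the minimax error of online experiments that choose each round's distribution from $\mathcal Q$ as a function of all earlier records. The upper bound is achieved by a fixed distribution.*

So the best logging policy solves a convex program, and adapting to clicks cannot improve its leading constant.

### 4.5 Policy Optimization

Let $\mathcal H$ be a finite class of policies and $\beta=(\delta/(2|\mathcal H|))^{1/n}$. For each $h\in\mathcal H$, fix $c_h>0$ and set $\varepsilon_h=(F_h(c_h)-\beta)/(2c_h)$, where $F_h$ is computed from the demands of $h$. Let $\tilde h$ maximize $\hat V_{c_h,\beta}(h)-\varepsilon_h$.

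**Theorem 4.7.** *With probability at least $1-\delta$,*
$$V(\tilde h)\ge\max_{h\in\mathcal H}\{V(h)-2\varepsilon_h\}.$$
*If $nI_h(\varepsilon)\ge\ln(2|\mathcal H|/\delta)$, then the best choice of $c_h$ gives $\varepsilon_h\le\varepsilon$.*

Each competitor is thus charged only for the difficulty of evaluating that competitor.

### 4.6 Proofs

For $\lambda\in[0,1]^{\mathcal E}$, write $\Lambda(\omega)=\max_{e\in O(\omega)}\lambda(e)$ and $\langle d,\lambda\rangle=\sum_ed(e)\lambda(e)$. We start with the dual of the flow problem.

**Lemma 4.8.** *For $c>0$ and $0<\varepsilon<D/2$,*
$$F(c)=\max_\lambda\Big\{\mathbb E\sqrt{1-\Lambda^2}+c\langle d,\lambda\rangle\Big\},\tag{3}$$
$$J=\max\Big\{\mathbb E\sqrt{1-\Lambda^2}:\ \langle d,\lambda\rangle=2\varepsilon\Big\}\ \ge\ \sqrt{1-4\varepsilon^2/D^2}.\tag{4}$$
*If $2\varepsilon\le b$, then $J=1$. Otherwise $J<1$ and the infimum that defines $J$ is attained.*

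*Proof.* For any $\lambda$,
$$\langle d,\lambda\rangle\le b+\mathbb E\sum_eg(\omega,e)\lambda(e)\le b+\mathbb E[\rho\Lambda].$$
By Cauchy–Schwarz, $\sqrt{1-\Lambda^2}+c\rho\Lambda\le\sqrt{1+c^2\rho^2}$. So $F(c)$ and $J$ are at least the maxima in (3) and (4).

Let $\lambda_c(e)=cr(e)/\sqrt{1+c^2r(e)^2}$ on visible cells and $\lambda_c(e)=1$ on the others. By Lemma 3.1,
$$\Lambda=\frac{c\rho}{\sqrt{1+c^2\rho^2}},\qquad\langle d,\lambda_c\rangle=b+\mathbb E[\rho\Lambda]=F'(c).$$
All inequalities above are then equalities, which proves (3).

The function $F$ is convex, and $F'$ runs continuously from $b$ to $D$. If $2\varepsilon>b$, some $c>0$ satisfies $F'(c)=2\varepsilon$. This $c$ attains $J$, and $\lambda_c$ gives equality in (4). Moreover $J<1$, because $F(c)-2c\varepsilon$ starts at $1$ with negative slope.

If $2\varepsilon\le b$, take $\lambda=2\varepsilon/b$ on invisible cells and zero elsewhere. This shows that the maximum in (4) is $1$, and $J\le F(0)=1$. Finally, the constant vector $\lambda=2\varepsilon/D$ gives the inequality in (4). ∎

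The next lemma gives the high-probability upper bounds.

**Lemma 4.9.** *If $c,\beta,\varepsilon>0$ and $\beta\ge F(c)-2c\varepsilon$, then $\mathbb P(|\hat V_{c,\beta}-V|\ge\varepsilon)\le2\beta^n$ in every environment.*

*Proof.* Fix $s\in\{-1,1\}$. Since $e^{s\operatorname{arsinh}z}=\sqrt{1+z^2}+sz$, (1) gives
$$\mathbb E\,e^{s\operatorname{arsinh}(cZ)}\le F(c)+sc\theta\le\beta+c(2\varepsilon+s\theta)\le\beta\,e^{c(2\varepsilon+s\theta)/\beta}.$$
The event $s(\hat V_{c,\beta}-V)\ge\varepsilon$ is the event $s\sum_t\operatorname{arsinh}(cZ_t)\ge nc(2\varepsilon+s\theta)/\beta$. By Markov's inequality, its probability is at most $\beta^n$. ∎

The key to the lower bounds is a single click distribution under which, on every list simultaneously, one click carries all of the information.

**Lemma 4.10.** *Fix $\lambda\in[0,1]^{\mathcal E}$. There are coherent environments indexed by $u\in[-1,1]$, with values $(D+u\langle d,\lambda\rangle)/2$, that have the following property. Each view with $O(\omega)\neq\emptyset$ has a cell $e_\omega\in O(\omega)$, not depending on $u$, such that $v=2y(e_\omega)-1$ has mean $u\Lambda(\omega)$ and the law of $y$ given $(\omega,v)$ does not depend on $u$.*

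*Proof.* Order the cells so that $\lambda(e_1)\ge\lambda(e_2)\ge\cdots$. Let $s_1,s_2,\dots$ be independent random signs with
$$\mathbb Es_1=u\lambda(e_1),\qquad\mathbb Es_j=\lambda(e_j)/\lambda(e_{j-1})\quad(j\ge2),$$
where $0/0=0$. Put $2w(e_j)-1=s_1\cdots s_j$. This has mean $u\lambda(e_j)$, which gives the stated value.

Let $e_\omega=e_j$ be the first cell of $O(\omega)$ in this order, so that $\lambda(e_j)=\Lambda(\omega)$. The sign of any other displayed cell $e_i$ is $v\,s_{j+1}\cdots s_i$. The signs $s_{j+1},s_{j+2},\dots$ are independent of $v$, and their law does not involve $u$. ∎

If $O(\omega)$ is empty, we append a fair sign $v$ to the record. In all cases, a record then has probability
$$q(\omega)\,\frac{1+uv\Lambda(\omega)}2\,\Gamma(y\mid\omega,v),\tag{5}$$
where the kernel $\Gamma$ does not depend on $u$.

**Lemma 4.11.** *Let $\langle d,\lambda\rangle=2\varepsilon$ and $0<J_0\le 1$. Suppose that view $t$ is drawn from a distribution $q_t$, which may depend on earlier records, and that $J_t=\mathbb E_{q_t}\sqrt{1-\Lambda^2}\ge J_0$ always holds. Then any estimator errs by $\varepsilon$ or more with probability at least*
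$$\tfrac12J_0^n\exp\Big(-\sqrt{2n(1/J_0-1)}\Big)$$
*in one of the environments $u=\pm1$ of Lemma 4.10.*

*Proof.* Let $\mathbb P_\pm$ be the two laws of the log. The values differ by $2\varepsilon$, so no output is at distance less than $\varepsilon$ from both. Hence the two error probabilities sum to at least $\sum\min\{\mathbb P_+,\mathbb P_-\}$, where the sum is over logs.

We use the tilting argument of [24]. Let $\mathbb Q$ be the law under which record $t$, given the past, has probability
$$q_t(\omega)\,\frac{\sqrt{1-\Lambda(\omega)^2}}{2J_t}\,\Gamma(y\mid\omega,v).$$
On the support of $\mathbb Q$, let $\varphi_t=\operatorname{artanh}\Lambda(\omega_t)$ and $W=\sum_tv_t\varphi_t$. By (5), $\mathbb P_\pm=\mathbb Q\,e^{\pm W}\prod_tJ_t$ there. Jensen's inequality gives
$$\sum\min\{\mathbb P_+,\mathbb P_-\}\ge J_0^n\,\mathbb E_{\mathbb Q}e^{-|W|}\ge J_0^n\exp\Big(-\sqrt{\mathbb E_{\mathbb Q}W^2}\Big).$$
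Under $\mathbb Q$, the sign $v_t$ is fair given the past and $\omega_t$. So $\mathbb E_{\mathbb Q}W^2=\sum_t\mathbb E_{\mathbb Q}\varphi_t^2$. Since $\cosh\varphi_t=(1-\Lambda(\omega_t)^2)^{-1/2}$, we have $\mathbb E_{\mathbb Q}\cosh\varphi_t\le1/J_0$. The inequality $\varphi^2\le2(\cosh\varphi-1)$ completes the proof. ∎

**Proof of Theorem 4.1.** The upper bound is trivial if $J=1$, and otherwise it is Lemma 4.9 with $\beta=J$. For the lower bound, apply Lemma 4.11 with $q_t=q$, $J_0=J$, and a maximizer in (4). ∎

**Proof of Theorem 4.3.** By (1), $2\hat V_M-D$ estimates $\theta$ with bias at most $B(M)$ and variance at most $\sigma(M)^2/n$. This proves the upper bounds.

For the lower bound, fix $M$ and write $B=B(M)$, $\sigma=\sigma(M)$, $\tau=\sigma/\sqrt n$, and $\kappa=\sqrt n\,\sigma/M$. Take $\lambda(e)=\min\{r(e)/M,1\}$ on visible cells and $\lambda(e)=1$ elsewhere. By Lemma 3.1,
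$$n\,\mathbb E\Lambda^2=\kappa^2,\qquad\langle d,\lambda\rangle=b+\frac{\mathbb E[\rho\min\{\rho,M\}]}M=B+\tau\kappa .$$

We claim that in the family of Lemma 4.10, any estimator $\hat u$ of $u$ has worst-case mean squared error at least $(1+\kappa)^{-2}$. If $\kappa=0$, the log is uninformative and the claim is clear. Otherwise we use a weighted van Trees argument [10].

Let $p_u$ be the likelihood of the log and $S=\partial_u\ln p_u$ its score. By (5), for $|u|<1$ the score has mean zero and variance
$$n\,\mathbb E\frac{\Lambda^2}{1-u^2\Lambda^2}\le\frac{\kappa^2}{1-u^2}.$$
Draw $u$ from the density $\nu(u)\propto(1-u^2)^{\kappa/2-1}$ on $(-1,1)$, for which $\mathbb Eu^2=1/(1+\kappa)$. Let $T=(1-u^2)S-\kappa u$. Then $\mathbb ET^2\le\kappa^2$ and $\nu p_uT=\partial_u[(1-u^2)\nu p_u]$. Integration by parts, with vanishing boundary terms, gives
$$\mathbb E[(\hat u-u)T]=\mathbb E[1-u^2]=\frac{\kappa}{1+\kappa}.$$
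The claim follows from Cauchy–Schwarz. Therefore, for every $M$,
$$4R_n\ge\Big(\frac{B+\tau\kappa}{1+\kappa}\Big)^2.\tag{6}$$

The difference $B-\tau$ is continuous in $M$ and tends to $D>0$ as $M\to0$. If it has a root, then at that root (6) gives $4R_n\ge(B^2+\tau^2)/2\ge2\Psi_n$. Otherwise $B>\tau$ for all $M$. We then let $M\to\infty$, so that $\kappa\to0$ and $B\to b$, and get $4R_n\ge b^2\ge\lim(B^2+\tau^2)/2\ge2\Psi_n$.

If $b=0$, take $M=\max\rho$. Then $B=0$, $\sigma^2=\mathbb E\rho^2$, and $\kappa\to\infty$ as $n\to\infty$. So (6) matches the upper bound asymptotically.

For fixed views, the biases, variances, and score variances add over rounds. This gives the same bounds with $q$ equal to the empirical distribution. ∎

**Proof of Theorem 4.4.** Only the cells $(k,k)$ have positive demand. Give $(k,k)$ weight $1$ on $A^0$ and weight $K$ on $A^k$. This is an allocation with constant load $K$, so it is a flow allocation. Then $J=\sqrt{1-4\varepsilon^2/K^2}$ and $nI\ge2z^2$, and Theorem 4.1 gives the first claim.

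Let $\Delta=z/\sqrt n$. Consider two coherent environments in which one coin per round, with mean $1/2\pm\Delta$, decides the clicks on all cells $(k,k)$. No other cell is ever clicked. The values are $K/2\pm\varepsilon$.

Condition on the numbers $n_j$ of rounds that show $A^j$. They have the same law in both environments and determine all impression counts. With probability tending to one, $n_j=(1+o(1))\bar n$ for all $j$, where $\bar n=n/(K+1)$. The click counts are
$$C^\pm=(S_0^\pm+S_k^\pm)_{k=1}^K,\qquad S_j^\pm\sim\operatorname{Bin}(n_j,1/2\pm\Delta)\ \text{ independent}.$$

Let $s=\lfloor2\bar n\Delta\rfloor$. By the local de Moivre–Laplace theorem, $S_j^+$ is within $o(1)$ of $S_j^-+s$ in total variation. Since $K$ is fixed, $C^+$ is within $o(1)$ of $((S_0^-+2s)+S_k^-)_{k=1}^K$. This vector arises from $C^-$ by shifting $S_0^-$ alone. Hence
$$\operatorname{TV}(C^+,C^-)\le\operatorname{TV}(S_0^-+2s,\,S_0^-)+o(1)=1-2\Phi\big(-4z/\sqrt{K+1}\big)+o(1),$$
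again by the local limit theorem. One of the two error probabilities is at least $(1-\operatorname{TV})/2$.

For an estimator that uses only the clicks on $A^0$, the statistic $S_0^\pm$ is sufficient. The shift is then $s$ instead of $2s$, which only strengthens the bound. ∎

**Proof of Theorem 4.5.** By exchangeability, the logged list has law $\hat\pi$ given $(x,\hat\pi)$. So the pooled estimator is the flow estimator of a new instance, with context $(x,\hat\pi)$, logging policy $\hat\pi$, and the same value $V$. Let $F_m$ be its function $F$.

Both $F$ and $F_m$ are averages over contexts. We fix $x$ and apply (3) to $\pi(\cdot\mid x)$ and to $\hat\pi$, which share the same demands. For any $\lambda$,
$$\sqrt{1-\Lambda^2}=\int_0^1\mathbf 1\{O\cap S_a=\emptyset\}\,da,\qquad S_a=\Big\{e:\sqrt{1-\lambda(e)^2}\le a\Big\}.$$
Therefore
$$F_m(c)-F(c)\le\mathbb E\max_S\big[\hat\pi(O\cap S=\emptyset)-\pi(O\cap S=\emptyset\mid x)\big].$$
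The maximum is over $2^N$ centered variables, each sub-Gaussian with variance proxy $1/(4m)$. Its mean is at most $\sqrt{N\ln2/(2m)}\le1/(2n)$. So Lemma 4.9 applies to the new instance with $\beta=J+1/(2n)$. Since $J\ge\sqrt3/2$, we have $2\beta^n\le2J^ne^{1/\sqrt3}\le4J^n$. ∎

**Proof of Theorem 4.6.** The feasible set in (4) is compact and convex, and it does not depend on $q$. The objective is continuous, linear in $q$, and concave in $\lambda$. So $J(q)$ is convex and continuous. By the minimax theorem, one feasible $\lambda$ satisfies
$$\mathbb E_q\sqrt{1-\Lambda^2}\ge\min_{q'\in\mathcal Q}J(q')\quad\text{for all } q\in\mathcal Q.$$
Lemma 4.11 gives the lower bound. Theorem 4.1, applied to a minimizer of $J(q)$, gives the upper bound. ∎

**Proof of Theorem 4.7.** By Lemma 4.9 and a union bound, with probability at least $1-\delta$, every estimate $\hat V(h)$ is within $\varepsilon_h$ of $V(h)$. Then for every $h$,
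$$V(\tilde h)\ge\hat V(\tilde h)-\varepsilon_{\tilde h}\ge\hat V(h)-\varepsilon_h\ge V(h)-2\varepsilon_h .$$
If $nI_h(\varepsilon)\ge\ln(2|\mathcal H|/\delta)$, then $J_h\le\beta<1$, and the $c$ that attains $J_h$ gives $\varepsilon_h\le\varepsilon$. ∎

## 5 Weighted Clicks and Position Bias

### 5.1 Weighted Clicks and Comparisons

Suppose that a click at position $k$ has weight $\vartheta_k\ge0$, as in the discounted cumulative gain. We let $d(e)$ be the expected weight with which $h$ displays $e$. This is an instance in the sense of Section 2, so our bounds apply.

To compare two policies, take $d=d_h-d_{h'}$, which sums to zero. Replace $y(e)$ by $1-y(e)$ wherever $d(e)<0$. This preserves the class of environments and gives an instance with demands $|d|$ and value $V(h)-V(h')+D/2$.

The two environments in Lemma 4.11 now have $V(h)-V(h')=\pm\varepsilon$. Conversely, an estimate of the difference with error below $\varepsilon$ has the right sign whenever the gap is at least $\varepsilon$. So Corollary 4.2 also gives the sample complexity of an offline A/B test, which must identify the better policy whenever the gap is at least $\varepsilon$.

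### 5.2 Position-Based Model

In the position-based model (PBM), the cells are pairs $(x,a)$, and the click at position $k$ has mean $p_k\,\mu(x,a_k)$. The examination probabilities $p_k=p(k\mid x)\in(0,1]$ are known, but examination itself is not observed. We treat two versions.

- **Dependent PBM.** Only the means are constrained, as in [18]. We define auxiliary variables $\xi_k=\mathbf 1\{\zeta\le p_k\}$, with one uniform $\zeta\in[0,1]$ per round. We set $C=4$.
- **Independent PBM.** The click is $y_k=\xi_k\,w(x,a_k)$. The $\xi_k\sim\operatorname{Bernoulli}(p_k)$ are independent of each other, of $A$, and of the arbitrary random vector $w$, given $x$. We set $C=2$.

In either version, define an instance with views $\omega=(x,A,\xi)$ and $O(\omega)=\{(x,a_k):\xi_k=1\}$. The demand of a cell is its expected exposure under $h$. We compute $g$, $\rho$, $b$, $D$, and $I$ from this instance.

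**Theorem 5.1.** *In both versions, for $b/2<\varepsilon<D/2$, the lower bound in (2) holds and*
$$\delta_n(\varepsilon)\le2\exp\Big(-\frac{n(1-e^{-I})}{8C}\Big).$$
*In particular, $n^*(\varepsilon,\delta)=\Theta(\ln(1/\delta)/I)$ with universal constants for $\varepsilon\le D/4$ and $\delta\le1/4$.*

*Proof.* In each version, the clicks $y_k=\xi_kw(x,a_k)$ are admissible for any law of $w$. Revealing $\xi$ can only help the estimator, and it produces a coherent environment of the above instance. So the lower bound follows from Theorem 4.1.

*Choice of the clipping constant.* Let $c$ attain $J$, and put $M=2/c$, $B=B(M)$, and $\sigma=\sigma(M)>0$. For $z\ge0$,
$$\sqrt{1+z^2}-1\ge(z-2)_++\min\{z,2\}^2/4 .$$
Applying this to $z=c\rho$ in $2c\varepsilon=F(c)-J$ gives
$$2\varepsilon-B\ge\frac{c\sigma^2}4+\frac{1-J}c\ge\sigma\sqrt{1-J}.\tag{7}$$

*Observable weights.* Let $G_k=g(\omega,(x,a_k))\min\{1,M/\rho(\omega)\}$ and $R=\sum_kG_k=\min\{\rho,M\}$. Note that $G_k=0$ when $\xi_k=0$. We average out the unobserved $\xi$ and define
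$$\gamma_k=\frac{\mathbb E[G_k\mid x,A]}{p_k},\qquad Y=\sum_k\gamma_ky_k .$$
Then $\mathbb EY=\mathbb E\sum_kG_k\,\mu(x,a_k)$, and so $0\le V-\mathbb EY\le D-\mathbb ER=B$.

*Second moment.* We show that $\mathbb EY^2\le C\sigma^2$. In this step, all expectations are conditional on $(x,A)$. Let $W=\sum_k\gamma_k\xi_k$.

In the independent PBM, $0\le Y\le W$. Cauchy–Schwarz gives $\gamma_k^2p_k\le\mathbb EG_k^2$. Hence
$$\mathbb EW^2\le\Big(\sum_k\gamma_kp_k\Big)^2+\sum_k\gamma_k^2p_k\le(\mathbb ER)^2+\sum_k\mathbb EG_k^2\le2\,\mathbb ER^2 .$$

In the dependent PBM, $\mathbb E[y_ky_l]\le\min\{p_k,p_l\}=\mathbb E[\xi_k\xi_l]$, so $\mathbb EY^2\le\mathbb EW^2$. We argue as for the dual Doob inequality [4]. Order the positions so that $p_1\ge\dots\ge p_K$, and let $H_k=\sum_{l\le k}\gamma_l$. If $\xi_k=1$, then $\xi_l=1$ for all $l\le k$, and so $H_k\le W$. Therefore
$$\mathbb EW^2\le2\sum_k\gamma_kp_kH_k=2\,\mathbb E\sum_kG_kH_k\le2\,\mathbb E[RW]\le2\sqrt{\mathbb ER^2\;\mathbb EW^2},$$
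which gives $\mathbb EW^2\le4\,\mathbb ER^2$. In both versions, averaging over $(x,A)$ proves the claim.

*The estimator.* Let $\eta=\varepsilon-B/2$ and $\alpha=\eta/(C\sigma^2)$, and output
$$\hat V=\frac B2+\frac1{\alpha n}\sum_t\operatorname{arsinh}(\alpha Y_t).$$
Since $\sqrt{1+z^2}\le1+z^2/2$, we have $\mathbb E\,e^{\pm\operatorname{arsinh}(\alpha Y)}\le\exp(\pm\alpha\mathbb EY+\alpha^2C\sigma^2/2)$. An error of $\varepsilon$ or more requires $|\hat V-B/2-\mathbb EY|\ge\eta$. By Markov's inequality, this has probability at most $2\exp(-n\eta^2/(2C\sigma^2))$, and (7) gives the stated bound.

For the last claim, $1-e^{-I}\ge0.9\,I$ when $\varepsilon\le D/4$, and the lower bound of Corollary 4.2 still applies. ∎

### 5.3 Conditionally Independent Clicks

Our hard environments have correlated clicks. Assuming that clicks are independent given the context does not help once contexts are rich.

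**Proposition 5.2.** *Add to the context an independent user identifier, uniform on $\{1,\dots,U\}$ and ignored by both policies. This does not change $I$. For fixed $n$ and $U\to\infty$, the lower bound in (2) holds up to $o(1)$ even over environments in which $w$ is deterministic.*

*Proof.* The flow problem is copied once per user, so $b$ and the law of $\rho$ do not change. Fix $\varepsilon'\in(\varepsilon,D/2)$, and take either of the two hard environments for $\varepsilon'$. Draw one vector $w$ from it for each user, independently, and freeze these vectors.

The value of the frozen environment converges in probability to $D/2\pm\varepsilon'$. A user repeats in the log with probability at most $n^2/U$. Otherwise the log, averaged over the frozen vectors, has the same law as in the hard environment. So the lower bound for $\varepsilon'$ applies to errors of size $\varepsilon$, up to $o(1)$. Finally let $\varepsilon'\downarrow\varepsilon$, and note that $J$ is concave in $\varepsilon$ and hence continuous. ∎

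## 6 Related Work

Our setting and the structured estimators are due to Li et al. [18]. Swaminathan et al. [25] studied additive rewards when only their sum is observed. McInerney et al. [21] and Kiyohara et al. [15] studied the prefix model. Kiyohara et al. [16] proved a position-wise minimum-variance property within a class of importance sampling estimators. Jeunen and Gupta [13] optimized baselines position by position, and noted that a global optimum must account for dependence across positions. Theorem 4.4 shows that ignoring this dependence can cost a factor of order $K$. In reinforcement learning, Liu et al. [19] observed that marginalizing each term of a sum separately need not reduce its variance.

For bandits without structure, minimax rates were obtained by Li, Munos, and Szepesvári [17] and Wang et al. [26] for large samples. Ma et al. [20] obtained them for all sample sizes, up to universal constants. That problem is the case $K=1$, where $\rho$ is the usual importance weight. Smooth substitutes for clipping were used in [5, 23]. Our contribution is the reduction of $K$ dependent clicks to one weight, together with the proof that this reduction loses nothing in the leading constant.

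Donoho and Liu [8] and Juditsky and Nemirovski [14] characterized the risk of linear functionals in convex models, within constant factors, through a hardest pair of distributions. In the coherent item-position model, their program has exponentially many variables in $KL$. Lemmas 4.8 and 4.10 find a hardest pair explicitly. Berrett [2] derived local asymptotic efficiency bounds for incomplete data when some records are complete, which does not happen in ranking. Chen et al. [6] and Aronow and Lopatto [1] studied worst-case estimation in finite populations, within the classes of semilinear and unbiased estimators, respectively.

Allocations are known in survey sampling as multiplicity or weight-share estimators [3, 7]. The flow allocation is the lexicographically optimal flow of Megiddo [22] and Fujishige [9], and Hajek [11] studied it as load balancing. Its simultaneous optimality for all convex costs parallels the least favorable pairs of Huber and Strassen [12]. To our knowledge, it has not been connected to the minimax risk of offline evaluation before.

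## 7 Conclusions

We determined how much logged data is needed to evaluate a ranking policy under a click model. The answer depends only on the uncovered demand and on the loads of an optimal flow. The flow estimators attain it, while item-level estimators can miss it by a factor of order $K$. Since instances are arbitrary set systems, the same answer holds for paths, matchings, and other combinatorial semi-bandits.

Our guarantees are worst-case over users, and we report no experiments. When clicks are weakly dependent, the IP weights can have lower variance. One can intersect our confidence interval with any other valid interval, each at level $\delta/2$, without changing the leading constant.

Two problems remain open. We determine the sample complexity of the PBM only up to a universal constant. Our arguments also require a value that is linear in the click probabilities, so they do not exploit the product structure of the cascade model.
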